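# CHARACTERIZATION OF THE CONVEX BODIES WITH STABLE SEMIDEFINITE LIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewriting a convex constraint as a projected linear matrix inequality can destroy the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping. We determine when one rewriting can be made stable for all objectives at once. A convex body has a semidefinite lift in which every nonzero linear objective has a unique and strictly complementary KKT point if and only if its boundary is semialgebraic, smooth and positively curved. In that case three dimensional second order cones suffice. For smooth bodies, the same condition characterizes the existence of a robustly isolated calm lift. For bodies with a $C^2$ boundary, every lift may be unstable. Our construction also converts conic problems with smooth semialgebraic data and strongly convex Lagrangians into linear conic problems with the same calmness properties.

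**1. Introduction.** Let $\mathcal K$ be a nonempty closed convex subset of a finite dimensional Euclidean space $\mathcal Y$, and let $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal Y$ be of class $C^2$. We start from the canonically perturbed problem

$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in\mathcal K. \tag{1}$$

Put $L(x;y):=f(x)+\langle y,G(x)\rangle$, and let $S_{\rm KKT}(a,b)$ be the set of solutions of

$$a=\nabla_xL(x;y),\qquad y\in\mathcal N_{\mathcal K}(G(x)+b). \tag{2}$$

For $C^2$-cone reducible $\mathcal K$, Ding, Sun and Zhang [8] characterized the robust isolated calmness of $S_{\rm KKT}$ at a local minimizer by the strict Robinson constraint qualification (SRCQ) and the second order sufficient condition (SOSC).

A constraint is often reformulated before it reaches a solver. Let $C\subset\mathbb R^n$, $n\ge2$, be a convex body, i.e., a compact convex set with nonempty interior. A *semidefinite lift* of $C$ is a representation

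$$C=\{\pi\xi\mid A(\xi)\in\mathcal P\}, \tag{3}$$

where $\pi$ is linear, $A$ is affine and $\mathcal P$ is a product of cones $\mathcal S^{m}_+$ of positive semidefinite matrices. Since $\mathcal S^2_+$ is isomorphic to the three dimensional second order cone (SOC), we speak of an *SOC lift* if all blocks have order at most two. Maximizing $\langle c,x\rangle$ over $C$ now leads to

$$\min\ -\langle c,\pi\xi\rangle-\langle a,\xi\rangle\quad\text{s.t.}\quad A(\xi)+b\in\mathcal P. \tag{4}$$

It is the KKT solution mapping of (4) that matters to the solver.

An example of Bonnans and Shapiro [5, Example 4.54], discussed in [8, Section 1], shows that calmness can be lost when $x\ge0$ is written as ${\rm Diag}(x)\succeq0$. Lifting a smooth set can have the same effect.

EXAMPLE 1. *The body $C=\{x\in\mathbb R^2\mid x_1^2+x_1^8+x_2^2\le1\}$ has an analytic, positively curved boundary. Its usual SOC lift comes from*

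$$u_1\ge x_1^2,\quad u_2\ge u_1^2,\quad u_3\ge u_2^2,\quad x_1^2+x_2^2+u_3\le1.$$

*For $c=(0,1)$ the unique solution has $u=0$. If one maximizes $x_2+\varepsilon u_1$ instead, then $u_1\sim(\varepsilon/2)^{1/3}$ as $\varepsilon\downarrow0$. Thus the lifted KKT solution mapping is not calm.*

Is such a loss the fault of the lift, or of the set? The literature on lifts is mainly about their existence and size; see [10, 12]. Helton and Nie [15, 16] proved that convex bodies defined by polynomials with a nonsingular, positively curved boundary have semidefinite lifts. Scheiderer showed that some convex semialgebraic sets have no such lift [19], and that every convex body with a smooth, semialgebraic, positively curved boundary has an SOC lift [20]. These theorems do not address the conditioning of (4).

The conditioning of a given semidefinite program is well understood. Uniqueness and strict complementarity hold for generic data [1]. They give strong regularity [6] and a nonsingular Newton system [2], and conditions of this kind underlie linear rates for splitting methods [9, 14]. Related nondegeneracy conditions on a polynomial problem give exactness of its semidefinite relaxations [7, 18]. However, the data of a lift are far from generic, and we want one lift to serve every $c\ne0$.

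In this paper, we show that the smoothness and curvature hypothesis of Helton, Nie and Scheiderer is exactly the condition for such a lift to exist. More precisely, $C$ has a lift in which (4) has a unique and strictly complementary KKT point for every $c\neq0$ if and only if $\partial C$ is semialgebraic, smooth and positively curved (Theorem 11). The sufficiency strengthens the theorem of [20] just quoted, and its proof does not use that theorem. The necessity is a converse, which has no counterpart for lifts without stability requirements. We also exhibit a body with a positively curved $C^2$ boundary that has SOC lifts but no robustly isolated calm lift (Example 2). Finally, we apply the construction to problem (1) with an arbitrary $\mathcal K$ (Theorem 13).

The starting point is a positivity certificate for a Taylor remainder, as in [16]. The lift obtained from it has many linear relations, whose multipliers need not be unique. We replace these relations by a penalty with a multiplier estimate, in the spirit of Fletcher [11]. The new step is to compute that estimate *exactly* within the convex program, by a tower of squares whose total cost is constant on a sphere.

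Section 2 collects the preliminaries. Section 3 constructs stable SOC representations of strongly convex functions. The characterization and its consequences are in Section 4, and Section 5 concludes the paper.

**2. Preliminaries.** We write $\mathbb B$ for the closed unit ball and $A'$ for the linear part of an affine mapping $A$. A box is a product of nondegenerate compact intervals.

DEFINITION 1. *A set-valued mapping $S$ is calm at $0$ for $\bar q\in S(0)$ if there are $\kappa>0$ and a neighborhood $\mathcal V$ of $\bar q$ such that $S(p)\cap\mathcal V\subset S(0)+\kappa\|p\|\mathbb B$ for all small $p$. It is isolated calm if this holds with $\{\bar q\}$ in place of $S(0)$. It is robustly isolated calm if, in addition, $S(p)\cap\mathcal V\neq\emptyset$ for all small $p$.*

THEOREM 2 ([8, Theorem 24]). *Let $\mathcal K$ be $C^2$-cone reducible. Let $\bar x$ be a local minimizer of (1) with $(a,b)=(0,0)$ at which Robinson's constraint qualification holds, and let $\bar y$ be a multiplier. Then the following are equivalent: $S_{\rm KKT}$ is isolated calm at the origin for $(\bar x,\bar y)$; it is robustly isolated calm there; the SRCQ and the SOSC hold.*

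Isolated calmness forces the convex set of multipliers to be a singleton, and hence implies Robinson's constraint qualification. We only need the explicit form of the SRCQ and the SOSC once, in the proof of Proposition 12.

Consider a linear problem

$$\min\ \langle e-a,\xi\rangle\quad\text{s.t.}\quad A(\xi)+b\in\mathcal P. \tag{5}$$

With $Y=-y$, its KKT system reads

$$e-a=A'^*Y,\qquad \mathcal P\ni Y\perp A(\xi)+b\in\mathcal P.$$

A nonempty KKT set is the product of the primal and dual solution sets, so it is convex.

DEFINITION 3. *Problem (5) is regular if, for $(a,b)=(0,0)$, it has exactly one KKT point $(\bar\xi,\overline Y)$, and $A(\bar\xi)+\overline Y\in{\rm int}\,\mathcal P$. A lift is regular at $c$ if problem (4) is regular.*

The first part of the next lemma is known from [1, 2]. It shows that regularity amounts to robust isolated calmness together with strict complementarity.

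LEMMA 4. *Let problem (5) be regular.*

(i) *$S_{\rm KKT}$ is single-valued and analytic near the origin.*

(ii) *Let $(\Delta\xi,\Delta Y)$ be its derivative at the origin in a direction $(\Delta a,0)$. If $\langle\Delta a,\Delta\xi\rangle=0$, then $(\bar\xi,\overline Y+t\Delta Y)$ is the KKT point for $(t\Delta a,0)$ whenever $|t|$ is small.*

*Proof.* Complementarity of $X$ and $Y$ means $X=\Pi_{\mathcal P}(X-Y)$, and the projection $\Pi_{\mathcal P}$ is analytic near nonsingular matrices. Diagonalize $\overline X=A(\bar\xi)$ and $\overline Y$ simultaneously. Denote their positive eigenvalues by $x_i$, $i\in\alpha$, and $y_j$, $j\in\gamma$. With $\Delta X=A'\Delta\xi$, the linearized KKT system is

$$-\Delta a=A'^*\Delta Y,\quad \Delta Y_{\alpha\alpha}=0,\quad\Delta X_{\gamma\gamma}=0,\quad \Delta X_{ij}=-\frac{x_i}{y_j}\Delta Y_{ij}\quad(i\in\alpha,\ j\in\gamma).$$

Therefore

$$\langle\Delta a,\Delta\xi\rangle=-\langle\Delta X,\Delta Y\rangle=2\sum_{i\in\alpha,\,j\in\gamma}\frac{x_i}{y_j}\Delta Y_{ij}^2 .$$

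If this vanishes, then $\Delta X$ is supported on the $\alpha\alpha$ block and $\Delta Y$ on the $\gamma\gamma$ block. Hence $(\bar\xi+s\Delta\xi,\overline Y+t\Delta Y)$ is a KKT point for $(t\Delta a,0)$ for all small $s$ and $t$.

Taking $\Delta a=0$ and using uniqueness, we see that the KKT Jacobian is nonsingular. The implicit function theorem gives a locally unique analytic solution. It is the only solution because KKT sets are convex. This proves (i), and taking $s=0$ proves (ii). □

A *Nash* function or manifold is one that is semialgebraic and of class $C^\infty$. We use the following theorem of Artin and Mazur.

LEMMA 5 ([4, Theorem 8.4.4]). *Let $g$ be a Nash function on a connected open semialgebraic set $U\subset\mathbb R^n$. Then there are a nonsingular algebraic set $V\subset\mathbb R^n\times\mathbb R^r$ of dimension $n$, a Nash mapping $v:U\to\mathbb R^r$ whose graph is an open subset of $V$, and a polynomial $\hat g$ such that $g(x)=\hat g(x,v(x))$ on $U$.*

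**3. Stable SOC models of strongly convex functions.** Throughout this section we make the following assumption.

(A) *The function $g$ is $C^\infty$ near a box $B_0\subset\mathbb R^n$, and $\nabla^2g\succ0$ on $B_0$. It is Nash on a connected open semialgebraic set $U\subset{\rm int}\,B_0$, and $Z\subset U$ is compact.*

DEFINITION 6. *A model of $g$ on $Z$ consists of an affine function $J:\mathbb R^n\times\mathbb R^N\to\mathbb R$ and affine mappings $A_1,\dots,A_p:\mathbb R^n\times\mathbb R^N\to\mathcal S^2$ with the following property. For every $x\in Z$ there are $\xi(x)\in\mathbb R^N$ and $Y_1(x),\dots,Y_p(x)\in\mathcal S^2$ such that:*

(M1) *$J(x,\xi(x))=g(x)$, and all $A_j(x,\xi(x))$ and $Y_j(x)$ are positive semidefinite of rank one;*

(M2) *for all $(x',\xi)$,*
$$J(x',\xi)=g(x)+\langle\nabla g(x),x'-x\rangle+\sum_j\langle Y_j(x),A_j(x',\xi)\rangle;$$

(M3) *$(x,\xi(x))$ is the only point $(x',\xi)$ with $A_j(x',\xi)\succeq0$ and $\langle Y_j(x),A_j(x',\xi)\rangle=0$ for all $j$;*

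(M4) *the gradients of the $p$ functions $\xi\mapsto\langle Y_j(x),A_j(x,\xi)\rangle$ are linearly independent.*

We first reduce to a polynomial, evaluated on a sphere.

LEMMA 7. *There are a box $B\subset\mathbb R^d$, a number $R>0$ and a polynomial $\Phi$ with $\nabla^2\Phi\succ0$ on $B$ such that every $x\in Z$ extends to a point $w(x)=(x,v(x))\in{\rm int}\,B$ with*

$$\|w(x)\|=R,\qquad\Phi(w(x))=g(x),\qquad\nabla\Phi(w(x))=(\nabla g(x),0).$$

*Proof.* Take $V$, $v$ and $\hat g$ from Lemma 5, and let the components of a polynomial mapping $P$ generate the ideal of $V$. Along the graph of $v$, the kernel of $P'$ is the tangent space of that graph. Hence the partial derivative $P_v$ is injective there.

We append three coordinates to $v$, each with one new equation in $P$, and keep the names $v$ and $P$. At each step the graph remains open in $\{P=0\}$, and $P_v$ remains injective along it.

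First, $D:=\det(P_v^*P_v)$ is positive on the graph. Append $v'=1/D$, with the equation $v'D=1$. Using the old $P$ and $v$, define the polynomials

$$\lambda:=v'\,P_v\,{\rm adj}(P_v^*P_v)\,\nabla_v\hat g,\qquad \Phi_0:=\hat g-\langle\lambda,P\rangle.$$

On the graph, $\Phi_0=g$ and all derivatives of $\Phi_0$ in the auxiliary variables vanish. Consequently $\nabla\Phi_0=(\nabla g,0)$ there.

Second, choose an open set $U'\supset Z$ with compact closure in $U$. Choose a box $B_0\times B_1$ whose interior contains the graph over ${\rm cl}\,U'$. The zeros of $P$ in this box that are not on the graph over $U'$ form a compact set, disjoint from the graph over $Z$. Take a polynomial $h$ with $h>1$ on the former set and $|h|<1$ on the latter. Append $v''=h$, and multiply the box by $[-1,1]$. All zeros of $P$ in the new box lie on the graph over $U'$.

Third, let $w$ denote the vector of all coordinates so far. Choose $R$ with $\|w\|^2\le R^2-1$ both on the box and on the graph over ${\rm cl}\,U'$. Over $U'$, append $v'''=(R^2-\|w\|^2)^{1/2}$, with the equation $\|w\|^2+(v''')^2=R^2$, and multiply the box by $[1/2,R+1]$. Call the resulting box $B$.

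The set $\Gamma:=B\cap\{P=0\}$ is now a compact subset of the graph over $U'$. It contains the graph over $Z$, which lies in ${\rm int}\,B$ and on the sphere of radius $R$. Let $\tilde v$ be a $C^\infty$ mapping on $\mathbb R^n$ that agrees with $v$ near the projection of $\Gamma$, and put

$$\Psi(x,v):=g(x)+\eta\|v-\tilde v(x)\|^2 .$$

Its second derivative in a direction $(d_1,d_2)$ equals

$$\langle d_1,\nabla^2g(x)d_1\rangle+2\eta\|d_2-\tilde v'(x)d_1\|^2-2\eta\langle v-\tilde v(x),\tilde v''(x)(d_1,d_1)\rangle .$$

Thus $\nabla^2\Psi\succ0$ on $B$ if $\eta>0$ is small.

Near $\Gamma$, the function $\Psi-\Phi_0$ and its gradient vanish on the graph. Near a point of $\Gamma$, the variable $x$ and suitable components of $P$ form local coordinates, and the graph is the zero set of these components. Taylor's formula therefore gives, locally,

$$\Psi-\Phi_0=\sum_{i,j}h_{ij}P_iP_j$$

with smooth $h_{ij}$. Near the other points of $B$ we obtain such a formula by dividing by $\|P\|^2$. A partition of unity gives one valid near all of $B$.

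Approximate each $h_{ij}$ in $C^2(B)$ by a polynomial $\tilde h_{ij}$, and set $\Phi:=\Phi_0+\sum\tilde h_{ij}P_iP_j$. A close enough approximation gives $\nabla^2\Phi\succ0$ on $B$. On the graph, $\Phi$ has the same values and gradients as $\Phi_0$. □

The next certificate is a Bernstein form of the Hessian certificates of Helton and Nie [16].

LEMMA 8. *Let $\Theta$ be a polynomial with $\nabla^2\Theta\succ0$ on a box $B$. Then there are finitely many linear forms $\ell_k$, polynomials $p_k$ positive on ${\rm int}\,B$, and polynomials $q_k$ positive on $B$ such that, identically,*

$$\Theta(w)-\Theta(\bar w)-\langle\nabla\Theta(\bar w),w-\bar w\rangle=\sum_kq_k(\bar w)\,p_k(w)\,\ell_k(w-\bar w)^2. \tag{6}$$

*Proof.* The left side is $\langle w-\bar w,F(w,\bar w)(w-\bar w)\rangle$, where

$$F(w,\bar w):=\int_0^1(1-t)\nabla^2\Theta(\bar w+t(w-\bar w))\,dt$$

is polynomial and positive definite on $B\times B$. By compactness, $F(B\times B)$ lies in the interior of a cone generated by finitely many matrices $\ell_j\ell_j^T$. A partition of unity gives

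$$F=\sum_jf_j\,\ell_j\ell_j^T$$

with continuous $f_j>0$ on $B\times B$. Approximate the $f_j$ uniformly by polynomials, and correct the error by a fixed linear right inverse of $(f_j)\mapsto\sum f_j\ell_j\ell_j^T$. This gives the same identity with polynomials $f_j>0$.

Finally, expand $f_j(\cdot,\bar w)$ in the Bernstein basis of $B$ of degree $\nu$ in each variable. The basis elements are positive on ${\rm int}\,B$. The coefficients are polynomials in $\bar w$. They differ from the values of $f_j(\cdot,\bar w)$ at the grid points by $O(1/\nu)$, uniformly for $\bar w\in B$, so they are positive for large $\nu$. □

We can now prove the main result of this section.

THEOREM 9. *Under assumption* (A), *$g$ has a model on $Z$.*

*Proof.* Take $\Phi$, $B$ and $R$ from Lemma 7. Fix $\mu>0$ so small that

$$\Theta(w):=\Phi(w)-\tfrac\mu2(\|w\|^2-R^2)$$

has a positive definite Hessian on $B$, and apply Lemma 8 to $\Theta$.

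*Step 1: the certificate blocks.* Define

$$\Omega_k(w):=p_k(w)\begin{bmatrix}1\\ \ell_k(w)\end{bmatrix}\begin{bmatrix}1\\ \ell_k(w)\end{bmatrix}^T,\qquad S_k(\bar w):=q_k(\bar w)\begin{bmatrix}-\ell_k(\bar w)\\1\end{bmatrix}\begin{bmatrix}-\ell_k(\bar w)\\1\end{bmatrix}^T.$$

Let $u=(w,(\Omega_k)_k)$ be a variable with $\Omega_k\in\mathcal S^2$, and put $u(w):=(w,(\Omega_k(w))_k)$. For each $\bar w$, consider the affine function

$$\Lambda_{\bar w}(u):=\Theta(\bar w)+\langle\nabla\Theta(\bar w),w-\bar w\rangle+\sum_k\langle S_k(\bar w),\Omega_k\rangle .$$

By (6), $\Lambda_{\bar w}(u(w))=\Theta(w)$ for all $w$ and $\bar w$. Hence all these functions agree on the affine hull $\mathcal A$ of $u(\mathbb R^d)$. Put

$$\Lambda:=\Lambda_0,\qquad \kappa(\bar w):=\nabla\Lambda_{\bar w}-\nabla\Lambda,\qquad E(u):=u-\Pi_{\mathcal A}(u).$$

The mapping $\kappa$ is polynomial, and its values are orthogonal to $\mathcal A$. Thus the affine function $u\mapsto\langle\kappa(\bar w),E(u)\rangle$ has gradient $\kappa(\bar w)$.

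*Step 2: a tower of squares.* Define

$$z_0(w):=(1,w)/\sqrt{1+R^2},\qquad z_{l+1}(w):=z_l(w)\otimes z_l(w).$$

These are unit vectors when $\|w\|=R$. Choose $L\ge1$ so that $2^L$ bounds the degrees of $\kappa(\cdot)$ and $u(\cdot)$. Then there are linear mappings $\hat\kappa$ and $\hat u$ with

$$\kappa(w)=\hat\kappa z_L(w),\qquad u(w)=\hat uz_L(w).$$

For $l<L$, choose linear forms $m_{l,j}$ on the space of $z_l$ such that $\sum_jm_{l,j}(z)^2=\|z\|^2$ and the squares $m_{l,j}^2$ span all quadratic forms. A common multiple of the forms $z^{(i)}$ and $z^{(i)}\pm z^{(k)}$, $i<k$, in the coordinates of $z$ will do. There is then a linear mapping $T_l$ with

$$T_l\big((m_{l,j}(z)^2)_j\big)=z\otimes z\quad\text{for all }z.$$

For positive weights $\mu_0,\dots,\mu_L$, define $\gamma_L:=2\mu_L$ and $\gamma_l:=2(\mu_l+\gamma_{l+1})$. Take $\mu_l=s\theta^l$, choosing first a small $\theta>0$ and then $s>0$, so that

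$$\mu_l>\gamma_{l+1}\|T_l\|\quad(l<L),\qquad\gamma_0=\mu(1+R^2). \tag{7}$$

At the top of the tower we place the quadratic function

$$Q(u,z):=\mu_L\|z\|^2+\langle\hat\kappa z,E(u)\rangle+M\|E(u)\|^2+\|u-\hat uz\|^2,$$

where $M\ge\|\hat\kappa\|^2/(4\mu_L)$. Its first three terms form a positive semidefinite quadratic form in $(z,E(u))$. Hence

$$Q=\sum_jm_{L,j}(u,z)^2$$

with affine functions $m_{L,j}$, among which we include the components of $u-\hat uz$.

*Step 3: the model.* The variables are $u$ and vectors $t_0,\dots,t_L$. The first $n$ coordinates of $w$ play the role of $x'$, and all other variables make up $\xi$. We use the abbreviations

$$z_0:=z_0(w),\qquad z_{l+1}:=T_lt_l\quad(l<L),$$

and write $m_{l,j}$ for $m_{l,j}(z_l)$ if $l<L$, and for $m_{L,j}(u,z_L)$ if $l=L$. All of these are affine in the variables. The blocks of the model are the matrices $\Omega_k$ and

$$A_{l,j}:=\begin{bmatrix}1&m_{l,j}\\m_{l,j}&t_{l,j}\end{bmatrix},\qquad 0\le l\le L.$$

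Its objective is

$$J:=\Lambda(u)+\sum_{l<L}\mu_l\sum_jt_{l,j}+\sum_jt_{L,j}-\sum_{l\le L}\mu_l .$$

Fix $x\in Z$ and put $\bar w:=w(x)$. The point $(x,\xi(x))$ is defined by $u=u(\bar w)$ and, recursively, $t_{l,j}=m_{l,j}^2$. We mark values at this point by a bar. Then $\bar z_l=z_l(\bar w)$ is a unit vector, $E(\bar u)=0$ and $\bar u=\hat u\bar z_L$.

The multiplier of $\Omega_k$ is $S_k(\bar w)$. The multiplier of $A_{l,j}$ is

$$Y_{l,j}:=\lambda_{l,j}\begin{bmatrix}-\bar m_{l,j}\\1\end{bmatrix}\begin{bmatrix}-\bar m_{l,j}\\1\end{bmatrix}^T,$$

where

$$\lambda_{L,j}:=1,\qquad \lambda_{l,j}:=\mu_l+\gamma_{l+1}(T_l^*\bar z_{l+1})_j\quad(l<L).$$

By (7), every $\lambda_{l,j}$ is positive.

*Step 4: verification.* All blocks and multipliers are positive semidefinite of rank one, and they are complementary. Moreover, $\sum_j\bar t_{l,j}=1$ for $l<L$, and $\sum_j\bar t_{L,j}=Q(\bar u,\bar z_L)=\mu_L$. Hence $\bar J=\Theta(\bar w)=g(x)$, which proves (M1).

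Both sides of (M2) are affine and agree at $(x,\xi(x))$, so it suffices to compare gradients. The function $\langle Y_{l,j},A_{l,j}\rangle$ is the linearization of $\lambda_{l,j}(t_{l,j}-m_{l,j}^2)$ at that point. We therefore compute the gradient there of

$$J-\sum_k\langle S_k(\bar w),\Omega_k\rangle-\sum_{l,j}\lambda_{l,j}t_{l,j}+\sum_{l,j}\lambda_{l,j}m_{l,j}^2. \tag{8}$$

Level $L$ of the last sum is $Q$, and

$$\nabla_uQ(\bar u,\bar z_L)=\kappa(\bar w),\qquad\nabla_zQ(\bar u,\bar z_L)=\gamma_L\bar z_L.$$

For $l<L$, level $l$ of the last sum is

$$\mu_l\|z_l\|^2+\gamma_{l+1}\langle\bar z_{l+1},z_l\otimes z_l\rangle=\mu_l\|z_l\|^2+\gamma_{l+1}\langle\bar z_l,z_l\rangle^2 .$$

Its gradient at $\bar z_l$ is $\gamma_l\bar z_l$. Consequently, the derivative of (8) in $t_{L,j}$ is $1-\lambda_{L,j}=0$. For $l<L$, its derivative in $t_{l,j}$ is

$$\mu_l-\lambda_{l,j}+\gamma_{l+1}(T_l^*\bar z_{l+1})_j=0.$$

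Level $0$ contributes $\gamma_0\bar w/(1+R^2)=\mu\bar w$ to the gradient in $w$. Thus the gradient of (8) in $u=(w,\Omega)$ is

$$\nabla\Lambda+\kappa(\bar w)-(0,S(\bar w))+(\mu\bar w,0)=(\nabla\Theta(\bar w)+\mu\bar w,0)=(\nabla\Phi(\bar w),0).$$

Since $\nabla\Phi(\bar w)=(\nabla g(x),0)$, we obtain (M2).

For (M3), note that $A_{l,j}\succeq0$ and $\langle Y_{l,j},A_{l,j}\rangle=0$ force $m_{l,j}=\bar m_{l,j}$ and $t_{l,j}=\bar t_{l,j}$. In particular $z_L=\bar z_L$. The components of $u-\hat uz_L$ are among the $m_{L,j}$, so $u=\hat u\bar z_L=\bar u$.

For (M4), consider a vanishing linear combination of the gradients. The variable $t_{L,j}$ occurs only in the block $A_{L,j}$, with coefficient $\lambda_{L,j}>0$. So all blocks of level $L$ have coefficient zero in the combination. The same argument then applies to the levels $L-1,\dots,0$ in turn, and finally to the $(2,2)$ entries of the $\Omega_k$. The proof is complete. □

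**4. The stable lifts of a convex body.** Let $\sigma(c):=\max_{x\in C}\langle c,x\rangle$. We say that a $C^2$ boundary is *positively curved* if all its principal curvatures are positive. We begin with the necessity.

PROPOSITION 10. *If $C$ has a semidefinite lift that is regular at every $c\ne0$, then $\partial C$ is a positively curved Nash hypersurface.*

*Proof.* Replacing $c$ by $c+v$ in (4) is the perturbation $a=\pi^*v$. By Lemma 4, the solution $\xi(c)$ is analytic on $\mathbb R^n\setminus\{0\}$. Every point of $C$ has a feasible preimage, so $x(c):=\pi\xi(c)$ is the only maximizer of $\langle c,\cdot\rangle$ on $C$. Hence $\nabla\sigma(c)=x(c)$.

Suppose that $\langle v,\nabla^2\sigma(c)v\rangle=0$ for some $v\notin\mathbb Rc$. Lemma 4(ii), with $\Delta a=\pi^*v$, gives $x(c+tv)=x(c)$ for small $|t|$. The line $c+\mathbb Rv$ misses the origin, so by analyticity this holds for all $t$. Letting $t\to\pm\infty$, we find that $x(c)$ both maximizes and minimizes $\langle v,\cdot\rangle$ on $C$. This is impossible because $C$ has interior points.

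Thus $\nabla^2\sigma(c)$ is positive definite on $c^\perp$, and $x(\cdot)$ is an immersion of the unit sphere onto $\partial C$. It is also injective. Indeed, if $x(c)=x(c')$ for distinct unit vectors, then $c'\ne-c$ and $x(\cdot)$ is constant on $[c,c']$, which we have just excluded.

Therefore $\partial C$ is an analytic hypersurface whose Gauss mapping is a diffeomorphism, and so it is positively curved. It is semialgebraic by (3) and the Tarski-Seidenberg theorem. □

Combining Proposition 10 with Theorem 9 gives the characterization.

THEOREM 11. *For a convex body $C\subset\mathbb R^n$, $n\geq 2$, the following statements are equivalent:*

(i) *$C$ has a semidefinite lift that is regular at every $c\ne0$;*

(ii) *$C$ has an SOC lift that is regular at every $c\ne0$;*

(iii) *$\partial C$ is a positively curved Nash hypersurface.*

*If $\partial C$ is a $C^\infty$ hypersurface, they are also equivalent to:*

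(iv) *$C$ has a semidefinite lift such that, for every $c\ne0$, the KKT solution mapping of (4) is robustly isolated calm at the origin for some KKT point.*

*Proof.* The implication (ii) ⇒ (i) is trivial, (i) ⇒ (iii) is Proposition 10, and (i) ⇒ (iv) follows from Lemma 4.

(iii) ⇒ (ii). Translate $C$ so that $0\in{\rm int}\,C$, and let $\rho$ be its gauge. Away from the origin, $\rho^2$ is a Nash function with a positive definite Hessian. We smooth it at the origin as follows.

Let $B_0$ be a box containing $2C$ in its interior. Put $\varphi(x):=1/8+\delta\|x\|^2$, where $\delta>0$ is so small that $\varphi\le3/16$ on $B_0$. Let $\chi$ be a smooth convex function with $\chi(s)=|s|$ for $|s|\ge1/16$, and define

$$g:=\tfrac12\big(\rho^2+\varphi+\chi(\rho^2-\varphi)\big)-1 .$$

Then $g=\varphi-1$ near the origin, and $g=\rho^2-1$ on the connected set $U:=\{1/2<\rho<2\}$. Away from the origin, $\nabla^2g$ dominates a convex combination of $\nabla^2(\rho^2)$ and $\nabla^2\varphi$. Hence (A) holds with $Z=\partial C$.

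Take a model of $g$ on $\partial C$, and consider the SOC system

$$J(x',\xi)\le0,\qquad A_j(x',\xi)\succeq0\quad(j=1,\dots,p). \tag{9}$$

By (M2), every solution satisfies $\langle\nabla g(x),x'-x\rangle\le0$ for all $x\in\partial C$, so $x'\in C$. By (M1), the projection of the solution set contains $\partial C$. Being convex, this projection equals $C$.

Let $c\ne0$, and write $c=\lambda\nabla g(x)$ with $x\in\partial C$ and $\lambda>0$. By (M1) and (M2), the point $(x,\xi(x))$ with the multipliers $\lambda$ and $\lambda Y_j(x)$ is a strictly complementary KKT point. Every optimal solution is complementary to these multipliers, so the optimal solution is unique by (M3).

By complementarity, any other system of multipliers has the form $\lambda'$ and $s_jY_j(x)$. Stationarity in $\xi$, together with (M2) and (M4), gives $s_j=\lambda'$ for all $j$. Stationarity in $x'$ then gives $\lambda'\nabla g(x)=c$, so $\lambda'=\lambda$. Thus the lift (9) is regular at $c$.

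(iv) ⇒ (iii) when $\partial C$ is $C^\infty$. The body is semialgebraic, so $\partial C$ is a Nash hypersurface. Fix a unit vector $c$. For $c'$ near $c$, the KKT set is convex and meets the neighborhood $\mathcal V$ of Definition 1. Its intersection with $\mathcal V$ lies within $O(\|c'-c\|)$ of the reference point. Hence the whole KKT set does.

Let $\nu$ be the Gauss mapping of $\partial C$, and let $\nu(x)=c$. It follows that $\|x'-x\|=O(\|\nu(x')-\nu(x)\|)$ for $x'\in\partial C$ near $x$. So the differential of $\nu$ at $x$ is injective, and all principal curvatures at $x$ are positive. □

REMARK 1. *By Lemma 4 and compactness, the lift in* (ii) *is uniformly stable. There are $\varepsilon,\kappa>0$ such that, for every unit vector $c$, the KKT solution mapping of (4) is single-valued and $\kappa$-Lipschitz on $\varepsilon\mathbb B$. In particular, the instability in Example 1 is the fault of the lift.*

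The theory in [8] needs only $C^2$ regularity of the constraint set. The next result shows that stable lifts need more.

PROPOSITION 12. *Suppose that, for some semidefinite lift of $C$ and some $c$, the KKT solution mapping of (4) is robustly isolated calm at the origin for $(\bar\xi,\overline Y)$. Then for every $v\in\mathbb R^n$ there is a number $q$ such that*

$$\sigma(c+tv)=\sigma(c)+t\langle v,\pi\bar\xi\rangle+qt^2+O(t^3)\qquad(t\downarrow0).$$

*Proof.* Measure $\xi$ from $\bar\xi$. Put $e:=-\pi^*c$ and $\hat v:=\pi^*v$, and let $\phi(t)$ be the minimum of $\langle e-t\hat v,\xi\rangle$ over the feasible set. We must show that $\phi(t)=-qt^2+O(t^3)$.

In each block, take the Schur complement with respect to the range of that block at $\xi=0$. Near $0$, the constraint becomes $\mathcal G(\xi)\in\mathcal Q$. Here $\mathcal Q$ is a product of semidefinite cones, and $\mathcal G$ is analytic and matrix concave with $\mathcal G(0)=0$.

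Let $Y_0\in\mathcal Q$ be the reduced multiplier, and put

$$\ell(\xi):=\langle e,\xi\rangle-\langle Y_0,\mathcal G(\xi)\rangle,\qquad H:=\nabla^2\ell(0),\qquad\mathcal F:=\mathcal Q\cap Y_0^\perp .$$

Then $\nabla\ell(0)=0$ and $H\succeq0$. By Theorem 2, the SRCQ and the SOSC hold. After this reduction (see [8, Section 2]), the SRCQ says that ${\rm range}\,\mathcal G'(0)+\mathcal F$ is the whole space. The SOSC says that $\langle Hd,d\rangle>0$ whenever $d\neq0$ and $\mathcal G'(0)d\in\mathcal F$.

Consequently, $\frac12\langle Hd,d\rangle-\langle\hat v,d\rangle$ has a minimizer $d$ subject to $\mathcal G'(0)d\in\mathcal F$. There is a multiplier $W$, nonnegative on $\mathcal F$, with

$$Hd-\hat v=\mathcal G'(0)^*W,\qquad\langle W,\mathcal G'(0)d\rangle=0 .$$

Set $q:=\frac12\langle Hd,d\rangle$, so that $\langle\hat v,d\rangle=2q$.

The SRCQ is Robinson's constraint qualification for $\mathcal G(\xi)\in\mathcal F$. By metric regularity [5, Theorem 2.87], there are points $\xi=td+O(t^2)$ with $\mathcal G(\xi)\in\mathcal F$. At such points $\langle e,\xi\rangle=\ell(\xi)=qt^2+O(t^3)$. Hence $\phi(t)\le-qt^2+O(t^3)$.

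For the reverse inequality, note that $W$ is positive semidefinite on $\ker Y_0$. A Schur complement gives $Y_0+tW\succeq-O(t^2)I$. By robust isolated calmness, $\phi(t)$ is attained at some $\xi_t=O(t)$. Thus $\langle Y_0+tW,\mathcal G(\xi_t)\rangle\ge-O(t^3)$, and

$$\begin{aligned}\phi(t)&\ge\ell(\xi_t)-t\langle W,\mathcal G(\xi_t)\rangle-t\langle\hat v,\xi_t\rangle-O(t^3)\\&\geq\tfrac12\langle H\xi_t,\xi_t\rangle-t\langle Hd,\xi_t\rangle-O(t^3)\ \ge\ -qt^2-O(t^3).\end{aligned}$$

The last step uses $H\succeq0$. □

EXAMPLE 2. *Let*

$$C=\{x\in\mathbb R^2\mid x_1^2+|x_1|^{5/2}+x_2^2\le1\}.$$

*Its boundary is $C^2$ and positively curved. By Theorem 2, problem (1) with $\mathcal K=C$, $G(x)=x$ and any nonzero linear objective has a robustly isolated calm KKT solution mapping. Moreover, $C$ has SOC lifts, since convex rational powers are SOC representable [3].*

*Near $(0,1)$, the boundary is $x_2=1-\frac12x_1^2-\frac12|x_1|^{5/2}+O(x_1^4)$. Therefore*

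$$\sigma(t,1)=1+\tfrac12t^2-\tfrac12t^{5/2}+O(t^3)\qquad(t\downarrow0).$$

*By Proposition 12, no semidefinite lift of $C$, of any size, is robustly isolated calm at $c=(0,1)$. Here the instability is the fault of the set.*

Finally, we return to problem (1). No strict complementarity or uniqueness of multipliers is assumed for it.

THEOREM 13. *Let $\mathcal K\subset\mathbb R^m$ be a nonempty closed convex set, let $f$ and $G$ be Nash near a box $B_0$, and let $Z\subset{\rm int}\,B_0$ be compact. Let $\Delta\subset\mathbb R^m$ be an $m$-dimensional simplex such that $\nabla^2_{xx}L(x;y)\succ0$ on $B_0\times\Delta$. Then there is a problem*

$$\min\ \hat f(x,\xi)\quad\text{s.t.}\quad\widehat G(x,\xi)\in\mathcal K,\quad \widehat A(x,\xi)\in(\mathcal S^2_+)^p \tag{10}$$

*with affine data that has the following properties at every $(\bar x,\bar y)\in S_{\rm KKT}(0,0)\cap({\rm int}\,Z\times{\rm int}\,\Delta)$.*

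(i) *Problem (10) has a unique solution, of the form $(\bar x,\bar\xi)$, and its optimal value is $f(\bar x)$. There is exactly one $\overline Y$ for which $(\bar x,\bar\xi,\bar y,\overline Y)$ is a KKT point.*

(ii) *Under canonical perturbations of all its data, the KKT solution mapping of (10) is calm (isolated calm, respectively) at the origin for this point if and only if that of (1) is so for $(\bar x,\bar y)$.*

(iii) *If $\mathcal K$ is $C^2$-cone reducible, the same equivalence holds for robust isolated calmness.*

*Proof.* Let $y^0,\dots,y^m$ be the vertices of $\Delta$, and let $\theta_i(y)$ be the barycentric coordinates. Put $g_i:=L(\cdot;y^i)$, so that $L(\cdot;y)=\sum_i\theta_i(y)g_i$. By Theorem 9, each $g_i$ has a model $(J_i,A_{ij})$ on $Z$, with its own variable $\xi_i$. Let $\widehat A$ collect all the blocks $A_{ij}$, and define $\hat f$ and $\widehat G$ by

$$\hat f(x,\xi)+\langle y,\widehat G(x,\xi)\rangle=\sum_i\theta_i(y)J_i(x,\xi_i)\qquad\text{for all }y .$$

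Write a canonical perturbation of (10) as $(a,b,\omega)$. Here $a$ and $b$ act on $x$ and $\widehat G$, and $\omega$ collects the perturbations acting on $\xi$ and $\widehat A$.

For fixed $(x,y)$, the KKT conditions involving $(\xi_i,Y_i)$ alone are those of the problem

$$\min_{\xi_i}\ \theta_i(y)J_i(x,\xi_i)\quad\text{s.t.}\quad A_{ij}(x,\xi_i)\succeq0\quad\text{for all }j,$$

perturbed by $\omega$. For $(x,y)\in Z\times{\rm int}\,\Delta$, properties (M1)–(M4) show that this problem is regular, with KKT point $(\xi_i(x),\theta_i(y)Y_i(x))$. By Lemma 4, these conditions determine $(\xi,Y)$ as an analytic function $\Xi(x,y,\omega)$ near $(\bar x,\bar y,0)$.

Substitute $\Xi$ into the remaining KKT conditions. For $\omega=0$, properties (M1) and (M2) turn them into (2) exactly. Together with (M3), this proves (i). For general $\omega$, they become (2) with $(a,b)$ changed by $O(\|\omega\|)$, uniformly in $(x,y)$ near $(\bar x,\bar y)$.

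Thus the nearby KKT points of (1) correspond to those of (10) with $\omega=0$, through the bi-Lipschitz mapping $(x,y)\mapsto(x,y,\Xi(x,y,0))$. Every nearby KKT point of (10) lies within $O(\|\omega\|)$ of the image of a KKT point of (1) whose parameter is $O(\|(a,b,\omega)\|)$. These two facts give (ii).

Since $L(\cdot;\bar y)$ is convex on $B_0$, the point $\bar x$ is a local minimizer of (1). Applying Theorem 2 to both problems, we obtain (iii) from (ii). □

REMARK 2. *Take $\mathcal K=\mathbb R^m_-$, with $\nabla^2f\succ0$ and convex components of $G$ on $B_0$. For small $\delta>0$ and any $M>0$, the simplex with vertices $-\delta\mathbf 1$ and $-\delta\mathbf 1+Me_i$ satisfies the hypothesis of Theorem 13. For large $M$, its interior contains any prescribed bounded set of multipliers. The KKT solution mapping of a nonlinear program is calm at a KKT point satisfying the SOSC [13]. Hence such a convex program with Nash data has an SOC reformulation that is calm at all these KKT points, however degenerate its constraints are. By contrast, the lift in [5, Example 4.54] destroys calmness.*

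**5. Conclusions.** We have characterized the convex bodies that admit one semidefinite lift with a unique and strictly complementary KKT point for every nonzero objective. They are the bodies with a positively curved Nash boundary, and second order cones suffice for all of them. Within the class of smooth bodies, robust isolated calmness alone leads to the same condition. Outside that class, a set on which every nonzero linear objective is stable may have only unstable lifts.

Two questions remain open. First, our construction gives no useful bound on the size of the lift, and we do not know whether stability can require much larger lifts than representability does. Second, for nonsmooth bodies we have only a necessary condition for robustly isolated calm lifts, namely Proposition 12. A characterization would have to allow strict complementarity to fail. The same question can be asked for the Aubin property, which for these problems coincides with strong regularity [17].
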